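# ACCELERATING LANGEVIN MONTE CARLO BEYOND LOG-CONCAVITY VIA HESSIAN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For targets on $\mathbb R^d$ with Poincaré constant $\rho$ and an $L_1$-Lipschitz gradient, the worst-case cost of first-order sampling is at least linear in $\kappa=\rho L_1$. We show that a Lipschitz Hessian removes this obstruction to acceleration. Let the Hessian be $M$-Lipschitz in Frobenius norm, and put $\kappa_H=1+\rho M^{2/3}$. We prove that suitably damped kinetic Langevin dynamics relaxes in time $\tilde O(\sqrt{\rho\kappa_H})$, however negative the Hessian may be. From a warm start, a randomized Taylor scheme then reaches total variation error $\epsilon$ with $\tilde O(\kappa_Hd^{1/5})$ expected gradient and Hessian evaluations, independently of $L_1$. A Hessian-free variant needs $\tilde O(\sqrt{\kappa\kappa_H}+\kappa_Hd^{1/5})$ exact gradients. Conversely, every first-order algorithm needs $\tilde\Omega(\sqrt{\kappa\kappa_H})$ queries, even with a warm start and a log-Sobolev inequality, when $\mathrm{polylog}(\kappa)\le\kappa_H\le\kappa$ and $d\ge\mathrm{polylog}(\kappa)(\sqrt{\kappa\kappa_H}+\kappa/\kappa_H)$. If also $d\le(\kappa/\kappa_H)^{5/2}$, the first-order bounds match up to logarithms.

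## 1 INTRODUCTION

Many computations in statistics and machine learning require samples from

$$\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx,\qquad U\colon\mathbb R^d\to\mathbb R.$$

Langevin Monte Carlo (LMC) produces them by discretizing the overdamped Langevin diffusion or its kinetic counterpart

$$\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\nabla U(X_t)\,\mathrm dt-\gamma V_t\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t,\tag{1}$$

whose invariant law is $\Pi=\pi\otimes\mathcal N(0,I)$.

Extra smoothness of $U$ has mostly been used to reduce discretization error (Dalalyan, 2017; Li et al., 2019; Yang & Wang, 2026). Our starting point is Anonymous (2027), which constructs a randomized Taylor scheme and a Hessian-free variant. Both reach $\mathcal W_2$-error $\epsilon$ in $\tilde O(d^{2/3}\epsilon^{-2/3})$ steps, assuming a Lipschitz gradient, a Lipschitz Hessian, dissipativity and a log-Sobolev inequality (LSI). That analysis treats the smoothness and LSI constants as fixed, and its Gronwall estimate is exponential in the smoothness constants.

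The dependence on these constants is now a central issue. Write $\kappa=\rho L_1$, where $\rho$ is the constant in the functional inequality and $L_1$ is the gradient Lipschitz constant. Under an LSI, $\tilde O(\kappa d^{1/5})$ gradients suffice for high accuracy (Chen et al., 2026d). The dimension dependence of sampling can even be subpolynomial (OpenAI, 2026; Guo et al., 2026).

For strongly log-concave targets with a warm start, $\kappa$ can be replaced by $\sqrt\kappa$, at a dimension cost of $d^{1/4}$ (Chen et al., 2026c). Beyond log-concavity, Zhou & Suzuki (2026) proved that $\Omega(\kappa)$ queries are necessary. In nonconvex optimization, by contrast, a Lipschitz Hessian restores acceleration (Carmon et al., 2017). This suggests a first question.

**(Q1).** *Can a Lipschitz Hessian take the place of convexity in accelerated sampling?*

Known results for (1) do not settle this. If $\nabla^2U\succeq-KI$, the relaxation time is $O(\sqrt\rho+\rho\sqrt K)$ for suitable friction (Cao et al., 2023). But a slowly varying Hessian can still descend to $-L_1$ in the tails, and $K=L_1$ gives no acceleration. The accelerated bound of Chen et al. (2026b) under a Lipschitz Hessian assumes that $U$ is convex. A positive answer would raise a second question.

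**(Q2).** *What is the optimal cost under this assumption, and what is the price of being Hessian-free?*

**Contributions.** Let $\nabla^2U$ be $M$-Lipschitz in Frobenius norm, let $\pi$ satisfy a Poincaré inequality, and set $\kappa_H=1+\rho M^{2/3}$.

- We prove that (1), with suitable friction, relaxes in time $\tilde O(\sqrt{\rho\kappa_H})$. No bound on $\nabla^2U$ enters the estimate. The main tool is a Hardy-type inequality for the negative part of the Hessian.
- From a warm start, we sample with $\tilde O(\kappa_Hd^{1/5})$ gradients and Hessians, or with $\tilde O(\sqrt{\kappa\kappa_H}+\kappa_Hd^{1/5})$ gradients alone. The only term containing $L_1$ is dimension-free up to logarithms.
- We prove a first-order lower bound $\tilde\Omega(\sqrt{\kappa\kappa_H})$ for $\mathrm{polylog}(\kappa)\le\kappa_H\le\kappa$ in sufficiently high dimension. It matches the upper bound throughout the range (9) below.

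Section 2 fixes notation and describes the schemes. Section 3 states the results, and the appendices prove them. The paper is theoretical and reports no experiments.

## 2 ACCELERATED KINETIC LANGEVIN MONTE CARLO VIA RANDOMIZATION

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The $L^2(\mu)$ norm is $\|\cdot\|_\mu$, with matrices measured in Frobenius norm. We put

$$H=\nabla^2U,\qquad \lambda(x)=\max\{0,-\lambda_{\min}(H(x))\},$$
$$\nabla^*w=-\operatorname{div}w+\langle\nabla U,w\rangle,\qquad\mathcal A=\nabla^*\nabla .$$

The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide the logarithms displayed in Section 3.

A law $\nu$ is *$w$-warm* if $\|\mathrm d\nu/\mathrm d\pi\|_\pi^2\le w$. An algorithm receives one sample from such a law, together with the constants in the assumptions. Its cost is its expected number of oracle calls. Oracles and arithmetic are exact.

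### 2.2 Two randomized methods: idea of method construction

As in Anonymous (2027), we freeze the Hessian at the start of a step and evaluate the Taylor remainder at uniformly random times. These evaluations enter a rejection test. The test is due to Chen et al. (2026a), and the Picard proposal and estimator below are due to Chen et al. (2026b, Section 4.1). Our analysis permits steps much longer than $L_1^{-1/2}$, with a Picard depth that grows accordingly, and it needs no convexity.

Let $(x,v)$ be the current state, $g=\nabla U(x)$ and $H_0=H(x)$. On $[0,h]$, set $Y^0=0$ and

$$\mathrm d\dot Y^j_t=-\big(g+H_0Y^{j-1}_t+\gamma\dot Y^j_t\big)\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t,\qquad Y_0^j=0,\quad\dot Y^j_0=v.$$

With $\mathcal If(t)=\int_0^t\gamma^{-1}(1-e^{-\gamma(t-s)})f(s)\,\mathrm ds$, this gives

$$Y^J=\sum_{0\le j<J}(-H_0)^j\,\mathcal I^jY^1 .\tag{2}$$

We allow $J=\infty$, which solves (1) for the quadratic Taylor model of $U$. The proposal and its remainder are

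$$X_t=x+Y_t^J,\qquad V_t=\dot Y^J_t,\qquad r_t=\nabla U(X_t)-g-H_0Y_t^{J-1}.$$

By Girsanov's theorem, reweighting the proposal by $e^Z$ gives the law of (1), where

$$Z=-\frac1{\sqrt{2\gamma}}\int_0^h\langle r_t,\mathrm dW_t\rangle-\frac1{4\gamma}\int_0^h|r_t|^2\mathrm dt .$$

Since $r_0=0$, integration by parts gives $Z=\mathbb E_\tau\xi_\tau$ for $\tau$ uniform on $[0,h]$, with

$$\xi_t=-\frac h{\sqrt{2\gamma}}\langle\dot r_t,W_h-W_t\rangle-\frac h{4\gamma}|r_t|^2,\qquad\dot r_t=H(X_t)V_t-H_0\dot Y_t^{J-1}.\tag{3}$$

Let $\bar\xi_t$ be $\xi_t$ clipped to $[-1,1]$. One step repeats the following until acceptance:

1. Draw a $\mathrm{Poisson}(2)$ number of independent uniform times $\tau_i$.
2. Sample a fresh proposal at these times and at time $h$.
3. Accept $(X_h,V_h)$ with probability $\prod_i(1+\bar\xi_{\tau_i})/2$.

Given the path, the acceptance probability is $e^{\bar Z-1}\ge e^{-2}$, where $\bar Z=\mathbb E_\tau\bar\xi_\tau$. Each step therefore examines $O(1)$ time points in expectation.

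**• Randomized Taylor kinetic LMC (RT-KLMC).** Take $J=\infty$. The proposal is a Gaussian process determined by $x,v,g,H_0$. A step costs $O(1)$ gradients and Hessians.

**• Hessian-free kinetic LMC (HF-KLMC).** Take $J<\infty$. The vectors $\mathcal I^jY^1(t)$, their time derivatives and $W_t$ are jointly Gaussian, with a law that does not involve $H_0$. Horner's rule evaluates (2) and (3) with $O(J)$ Hessian–vector products. Replace each product by

$$H(z)u\approx\big(\nabla U(z+\eta u)-\nabla U(z)\big)/\eta,\tag{4}$$

and add a small Gaussian perturbation to the final output. A step costs $O(J)$ gradients.

## 3 MAIN RESULTS

We begin with the two smoothness conditions.

**Assumption 3.1** (Gradient Lipschitz condition). We have $U\in\mathcal C^3$ and $\|H(x)\|\le L_1<\infty$ for all $x$.

**Assumption 3.2** (Hessian Lipschitz condition). For some $M>0$ and all $x,y$,

$$\|H(x)-H(y)\|_F\le M|x-y|.$$

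By symmetry of $\nabla^3U$, this is equivalent to

$$\sum_k(\partial_kH)^2\preceq M^2I.\tag{5}$$

A Hessian that is $L_2$-Lipschitz in operator norm satisfies it with $M=\sqrt d\,L_2$.

The first result says that a function concentrated where $U$ is strongly nonconvex must have large Dirichlet energy. It requires no functional inequality.

**Proposition 3.3** (Hardy inequality for negative curvature). *Under Assumptions 3.1 and 3.2, every bounded Lipschitz $\phi$ satisfies*

$$\int\lambda\phi^2\,\mathrm d\pi\le\|\nabla\phi\|_\pi^2+\tfrac32\big(M\log(d+1)\big)^{2/3}\|\phi\|_\pi^2 .$$

We next impose a condition that guarantees mixing.

**Assumption 3.4** (Poincaré inequality). For all $\phi\in\mathcal C_b^1$, $\operatorname{Var}_\pi\phi\le\rho\|\nabla\phi\|_\pi^2$.

**Assumption 3.4′** (Log-Sobolev inequality). For all $\phi\in\mathcal C_b^1$, $\operatorname{Ent}_\pi\phi^2\le\rho\|\nabla\phi\|_\pi^2$.

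The second implies the first. From now on,

$$\kappa=\rho L_1,\qquad\kappa_H=1+\rho M^{2/3},\qquad\gamma^2=\rho^{-1}+2\big(M\log(2d\kappa_H)\big)^{2/3}.\tag{6}$$

**Proposition 3.5** (Elliptic estimate). *Under Assumptions 3.1, 3.2 and 3.4, every $\phi$ in the $L^2(\pi)$-domain of $\mathcal A$ satisfies*

$$\|\nabla^2\phi\|_\pi^2\le16\big(\|\mathcal A\phi\|_\pi^2+\gamma^2\|\nabla\phi\|_\pi^2\big).$$

Up to the factor 16, Bochner's formula would give this if $H\succeq-\gamma^2I$ held everywhere. That pointwise bound can fail badly, but the integrated estimate is enough to answer (Q1).

**Theorem 3.6** (Accelerated ergodicity). *Under Assumptions 3.1, 3.2 and 3.4, the semigroup $P_t$ of (1) with friction (6) satisfies, for every initial law $\mu$ and every $t\ge0$,*

$$\chi^2(\mu P_t\,\|\,\Pi)\le2\exp\Big(-\frac t{100\rho\gamma}\Big)\chi^2(\mu\,\|\,\Pi).$$

*Moreover, $\rho\gamma\le C\sqrt{\rho\kappa_H}\,\log^{1/3}(2d\kappa_H)$.*

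These three results are proved in Appendix A. For the algorithms, choose

$$p=\Big\lceil C\log\frac{2dw\kappa_H}\epsilon\Big\rceil,\qquad h=\frac c{\gamma(dp^3)^{1/5}},\qquad n_*=\Big\lceil\frac{100\rho\gamma}h\log\frac{8w}{\epsilon^2}\Big\rceil.\tag{7}$$

For HF-KLMC, take $J=\lceil C(h\sqrt{L_1}+p)\rceil$.

**Theorem 3.7** (Main results for RT-KLMC and HF-KLMC). *Let Assumptions 3.1, 3.2 and 3.4 hold, and let $0<\epsilon\le1/2$. Start from a $w$-warm position and an independent standard Gaussian velocity. After $n_*$ steps, each scheme returns a position within total variation distance $\epsilon$ of $\pi$, provided that $\eta$ and the final perturbation in HF-KLMC are chosen as in Appendix B. The expected costs are*

$$\begin{aligned}\text{RT-KLMC:}&\quad O\big(\kappa_Hd^{1/5}p^3\big)\ \text{gradients and Hessians},\\ \text{HF-KLMC:}&\quad O\big(\sqrt{\kappa\kappa_H}\,p^2+\kappa_Hd^{1/5}p^4\big)\ \text{gradients}.\end{aligned}\tag{8}$$

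Under the operator-norm condition of Anonymous (2027), with $\rho,L_1,L_2$ fixed, both costs are $\tilde O(d^{8/15})$ and polylogarithmic in $1/\epsilon$. That paper does not need a warm start. Here a start with $\log w$ of order $d$ incurs further polynomial factors in $d$.

The following converse addresses (Q2). Its proof is in Appendix C.

**Theorem 3.8** (Lower bounds). *There are absolute constants $C,w_0$ with the following property. Fix $\rho,L_1,M$ with $\kappa\ge3$ and $\Lambda\le\kappa_H\le\kappa$, where $\Lambda=(C\log\kappa)^C$. Consider a randomized adaptive algorithm that achieves total variation error at most $1/2$, from every $w_0$-warm start, for every $U$ satisfying Assumptions 3.1, 3.2 and 3.4′.*

*(i) Suppose each query returns a value, a gradient and one Hessian–vector product. If $d\ge\Lambda(\sqrt{\kappa\kappa_H}+\kappa/\kappa_H)$, the worst-case expected cost is at least $\sqrt{\kappa\kappa_H}/\Lambda$.*

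*(ii) Suppose each query returns the value and all derivatives at a point. If $d\ge\Lambda$, the worst-case expected cost is at least $\kappa_H/\Lambda$.*

Part (ii) adapts the hidden-cap construction of Zhou & Suzuki (2026). It shows that RT-KLMC is optimal up to $d^{1/5}$ and logarithms. Part (i) needs an additional mechanism, which makes each independent attempt to find the cap cost about $\sqrt{\kappa/\kappa_H}$ gradients. Combining it with (8) gives the following.

**Corollary 3.9** (Optimal first-order complexity). *Let $\kappa\ge3$, $\Lambda\le\kappa_H\le\kappa$ and*

$$\Lambda\big(\sqrt{\kappa\kappa_H}+\kappa/\kappa_H\big)\le d\le(\kappa/\kappa_H)^{5/2}.\tag{9}$$

*Under Assumptions 3.1 and 3.2 and either functional inequality, the first-order complexity of sampling to fixed accuracy $\epsilon\le1/2$ from a $w_0$-warm start is*

$$\tilde\Theta\big(\sqrt{\kappa\kappa_H}\big)=\tilde\Theta\big(\rho\,L_1^{1/2}M^{1/3}\big).$$

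For example, (9) is nonempty when $\kappa_H=\kappa^a$, $0<a<2/3$ and $\kappa$ is large. We do not claim that the term $\kappa_Hd^{1/5}$ is optimal in higher dimensions.

## A PROOFS OF ACCELERATED ERGODICITY

For a compactly supported Lipschitz vector field $w$, integration by parts and mollification give

$$\|\nabla^*w\|_\pi^2=\int\Big(\sum_{i,j}\partial_iw_j\,\partial_jw_i+\langle w,Hw\rangle\Big)\mathrm d\pi .\tag{10}$$

In particular, $-\int\langle w,Hw\rangle\,\mathrm d\pi\le\|\nabla w\|_\pi^2$.

**Proof of Proposition 3.3.** By a cutoff argument, we may assume that $\phi$ has compact support. Append a zero row and column to $H$ to obtain $\tilde H$, with eigenvalues $h_0=0,h_1,\dots,h_d$. For $s>0$, let

$$G=e^{-s\tilde H}/\|e^{-s\tilde H}\|_F .$$

Apply the consequence of (10) to each column of the upper $d\times d$ block of $\phi G$, and sum. The cross terms vanish because $\|G\|_F=1$, so

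$$\begin{aligned}-\int\phi^2\operatorname{tr}(\tilde HG^2)\,\mathrm d\pi&\le\sum_k\|\partial_k(\phi G)\|_\pi^2\\&=\|\nabla\phi\|_\pi^2+\int\phi^2\sum_k\|\partial_kG\|_F^2\,\mathrm d\pi.\end{aligned}\tag{11}$$

In an eigenbasis of $\tilde H$, the $(i,j)$ entry of $\partial_ke^{-s\tilde H}$ is $(\partial_k\tilde H)_{ij}$ times a divided difference of $z\mapsto e^{-sz}$. By convexity, the square of this divided difference is at most $s^2(e^{-2sh_i}+e^{-2sh_j})/2$. Hence (5) gives

$$\sum_k\|\partial_kG\|_F^2\le\frac{\sum_k\|\partial_ke^{-s\tilde H}\|_F^2}{\|e^{-s\tilde H}\|_F^2}\le s^2\operatorname{tr}\Big(G^2\sum_k(\partial_k\tilde H)^2\Big)\le s^2M^2.$$

The eigenvalues of $G^2$ form a probability vector with entropy at most $\log(d+1)$. Therefore

$$-2s\operatorname{tr}(\tilde HG^2)\ge\log\sum_ie^{-2sh_i}-\log(d+1)\ge2s\lambda-\log(d+1).$$

Insert both bounds into (11) and take $s^3=\log(d+1)/M^2$. □

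**Proof of Proposition 3.5.** Since $\mathcal C_c^\infty$ is a core for $\mathcal A$, it suffices to treat $\phi\in\mathcal C_c^\infty+\mathbb R$ with $\pi(\phi)=0$. Put $K=\gamma^2$ and $y=\gamma^3/M$. By (6), $y\ge2\log(2d\kappa_H)\ge1$, and thus

$$\rho Ke^{-y}=\rho M^{2/3}y^{2/3}e^{-y}\le y^{2/3}e^{-y/2}\le1.\tag{12}$$

We use an exponential weight in the manner of Agmon (1982):

$$\Omega=\begin{cases}\lambda,&\lambda\ge4K,\\4K\exp\big(-\gamma(4K-\lambda)/M\big),&\lambda<4K.\end{cases}$$

The function $\lambda$ is bounded and $M$-Lipschitz, so $\Omega$ is bounded and $|\nabla\Omega|\le\gamma\Omega$. Integration by parts gives

$$\|\nabla(\sqrt\Omega\,\phi)\|_\pi^2=\int\Omega\phi\,\mathcal A\phi\,\mathrm d\pi+\int|\nabla\sqrt\Omega|^2\phi^2\,\mathrm d\pi.$$

Applying Proposition 3.3 to $\sqrt\Omega\,\phi$, we obtain

$$\int\big(\lambda-\tfrac54K\big)\Omega\phi^2\,\mathrm d\pi\le\|\Omega\phi\|_\pi\|\mathcal A\phi\|_\pi.\tag{13}$$

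If $\lambda\ge3K$, then $\lambda-\frac54K\ge\frac13\max(\lambda,4K)\ge\frac13\Omega$. Otherwise $\Omega\le4Ke^{-y}$. In both cases,

$$\big(\lambda-\tfrac54K\big)\Omega\ge\tfrac13\Omega^2-12K^2e^{-y}.$$

Let $S^2=\|\mathcal A\phi\|_\pi^2+K\|\nabla\phi\|_\pi^2$. Young's inequality in (13), the Poincaré inequality and (12) yield

$$\|\Omega\phi\|_\pi^2\le9\|\mathcal A\phi\|_\pi^2+72K^2e^{-y}\|\phi\|_\pi^2\le72S^2.$$

One more integration by parts shows that

$$\int\Omega|\nabla\phi|^2\mathrm d\pi\le\|\Omega\phi\|_\pi\big(\|\mathcal A\phi\|_\pi+\gamma\|\nabla\phi\|_\pi\big)\le12S^2.$$

Finally, use (10) with $w=\nabla\phi$, together with $\lambda\le4K+\Omega$:

$$\|\nabla^2\phi\|_\pi^2\le\|\mathcal A\phi\|_\pi^2+\int\lambda|\nabla\phi|^2\mathrm d\pi\le16S^2.\qquad\square$$

**Proof of Theorem 3.6.** We use the modified norm of Dolbeault et al. (2015), with a shifted resolvent as in Fan et al. (2026). The generator of (1) is

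$$\mathcal L=v\cdot\nabla_x-\nabla U\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v).$$

Assumption 3.1 and integrability of $e^{-U}$ imply that $U$ is bounded below. For locally Lipschitz potentials bounded below, $\mathcal C_c^\infty$ is a core for $\mathcal L$ in $L^2(\Pi)$ (Conrad & Grothaus, 2010).

For centered $f\in L^2(\Pi)$, define

$$f_0=\mathbb E_vf,\qquad f_\perp=f-f_0,\qquad j_f=\mathbb E_v[vf],\qquad\phi_f=(\gamma^2+\mathcal A)^{-1}f_0,$$

and let $\mathcal B(f,f')=\langle\nabla\phi_f,j_{f'}\rangle_\pi$. The spectral theorem gives $\|\nabla\phi_f\|_\pi\le\|f_0\|_\pi/(2\gamma)$, and Bessel's inequality gives $\|j_f\|_\pi\le\|f_\perp\|_\Pi$. Thus $\mathcal B$ is bounded, and

$$\mathcal E(f):=\|f\|_\Pi^2-\frac\gamma{24}\mathcal B(f,f)\in\Big[\frac{95}{96},\frac{97}{96}\Big]\|f\|_\Pi^2.$$

Take a centered $f\in\mathcal C_c^\infty+\mathbb R$ and write $\phi=\phi_f$. We have $(\mathcal Lf)_0=-\nabla^*j_f$ and $0\preceq\nabla(\gamma^2+\mathcal A)^{-1}\nabla^*\preceq I$. Consequently,

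$$\mathcal B(\mathcal Lf,f)\ge-\|f_\perp\|_\Pi^2.$$

Moving $\mathcal L$ onto $v\cdot\nabla\phi$ gives

$$\mathcal B(f,\mathcal Lf)=\langle\mathcal A\phi,f_0\rangle_\pi-\big\langle v^{T}\nabla^2\phi\,v-\Delta\phi,f_\perp\big\rangle_\Pi-\gamma\langle\nabla\phi,j_f\rangle_\pi.$$

The first term equals $S^2=\|\mathcal A\phi\|_\pi^2+\gamma^2\|\nabla\phi\|_\pi^2$. By Proposition 3.5,

$$\|v^T\nabla^2\phi\,v-\Delta\phi\|_\Pi=\sqrt2\,\|\nabla^2\phi\|_\pi\le4\sqrt2\,S.$$

It follows that

$$\mathcal B(f,\mathcal Lf)\ge S^2-(4\sqrt2+1)S\|f_\perp\|_\Pi\ge\tfrac12S^2-23\|f_\perp\|_\Pi^2.$$

The Poincaré inequalities for $\pi$ and for the Gaussian give, respectively,

$$S^2\ge\frac{\|f_0\|_\pi^2}{1+\rho\gamma^2}\ge\frac{\|f_0\|_\pi^2}{2\rho\gamma^2},\qquad\langle f,\mathcal Lf\rangle_\Pi\le-\gamma\|f_\perp\|_\Pi^2.$$

The derivative of $\mathcal E$ at $f$ in the direction $\mathcal Lf$ is therefore at most

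$$-\gamma\|f_\perp\|_\Pi^2-\frac{\|f_0\|_\pi^2}{96\rho\gamma}\le-\frac{\mathcal E(f)}{97\rho\gamma}.$$

This extends to the domain of $\mathcal L$ by the core property. Gronwall's inequality gives $\|P_tf\|_\Pi^2\le2e^{-t/(100\rho\gamma)}\|f\|_\Pi^2$ for centered $f$. Densities evolve by the adjoint semigroup, which obeys the same bound. The estimate of $\rho\gamma$ follows from (6). □

## B PROOF OF THE COMPLEXITY BOUNDS

**Proof of Theorem 3.7.** We first allow exact Hessian–vector products and treat both choices of $J$ together.

**• Part I: One step from stationarity.**

Let $\mathbb Q$ be the law of $(x,v,W)$ with $(x,v)\sim\Pi$, and let $\mathbb P=e^Z\mathbb Q$. For fixed $(x,v)$, the remainder $r_t$ grows at most linearly in $\sup_{s\le t}|W_s|$. The Girsanov exponential is thus a martingale (Karatzas & Shreve, 1991, Corollary 3.5.16). Under $\mathbb P$, the proposal is a stationary solution of (1), driven by the Brownian motion

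$$\tilde W_t=W_t+(2\gamma)^{-1/2}\int_0^tr_s\,\mathrm ds.$$

For each start, the accepted path has density proportional to $e^{\bar Z}$. Hence the one-step kernel $\hat P$ satisfies

$$\delta:=\int\mathrm{TV}\big(\hat P(z,\cdot),P_h(z,\cdot)\big)\,\Pi(\mathrm dz)\le\mathbb E_{\mathbb Q}|e^Z-e^{\bar Z}|.\tag{14}$$

For a large absolute constant $C_0$, put

$$a=C_0\gamma^3hp\sqrt d,\qquad\sigma=\inf\{t\in[0,h]:|r_t|\ge ah\},\qquad\theta=a^2h^3/\gamma,$$

with $\inf\emptyset=\infty$. By taking $c$ small in (7), we ensure that $ah^2\le p\sqrt d$ and that $p\theta$ is as small an absolute constant as needed. We claim that

$$\|\mathbf 1_{t<\sigma}\dot r_t\|_{L^{2p}(\mathbb P)}\le a/2,\qquad0\le t\le h.\tag{15}$$

To prove this, write

$$\dot r_t=\Big(\int_0^t\nabla^3U(X_s)[V_s]\,\mathrm ds\Big)V_t+e_t,\qquad e_t=H_0(\dot Y^J_t-\dot Y^{J-1}_t).$$

Under $\mathbb P$, the velocity $V_s$ is standard Gaussian and independent of $X_s$. By (5) and the tail bound for matrix Gaussian series (Tropp, 2012, Theorem 4.1),

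$$\mathbb P\big(\|\nabla^3U(X_s)[V_s]\|\ge zM\big)\le2de^{-z^2/2}.$$

Since $p\ge\log(2d)$, this operator norm is at most $CM\sqrt p$ in $L^{4p}$. Also $\|V_t\|_{L^{4p}}\le C\sqrt{pd}$ and $M\le\gamma^3$. Hölder's inequality bounds the first part of $\dot r_t$ by $C\gamma^3hp\sqrt d$ in $L^{2p}$.

If $J=\infty$, then $e_t=0$. Otherwise, put $\mu=h\sqrt{L_1}$. Repeated integration in (2) gives

$$|e_t|\le L_1\frac{\mu^{2J-2}}{(2J-2)!}\sup_{s\le t}|\dot Y_s^1|.$$

For $t<\sigma$, variation of constants shows that

$$\sup_{s\le t}|\dot Y^1_s|\le|v|+h|g|+ah^2+2\sqrt{2\gamma}\sup_{s\le h}|\tilde W_s|.$$

Integration by parts gives $\pi(|\nabla U|^{2p})\le(d+2p)L_1\,\pi(|\nabla U|^{2p-2})$. The right side of the last display therefore has $L^{2p}$ norm at most $C(1+\mu)p\sqrt d$. Our choice of $J$ ensures that

$$C\mu^2(1+\mu)\frac{\mu^{2J-2}}{(2J-2)!}\le2^{-J}\le(\gamma h)^3.$$

Thus $e_t$ contributes at most $\gamma^3hp\sqrt d$, which proves (15).

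On $\{\sigma\le h\}$ we have $\int_0^h\mathbf 1_{t<\sigma}|\dot r_t|\,\mathrm dt\ge ah$. Markov's inequality gives $\mathbb P(\sigma\le h)\le4^{-p}$.

Let $Z'$ be the Girsanov exponent stopped at $\sigma\wedge h$. Its quadratic variation is at most $\theta/2$, so $\mathbb E_{\mathbb Q}e^{2Z'}\le2$ and $\mathbb E_{\mathbb Q}e^{-Z'}\le2$. For any $F\ge0$ measurable at this stopping time, Cauchy–Schwarz yields

$$\mathbb E_{\mathbb Q}F\le(2\,\mathbb E_{\mathbb P}F^2)^{1/2}.$$

In particular, $\mathbb Q(\sigma\le h)\le2^{1-p}$ and $\|\mathbf 1_{t<\sigma}\dot r_t\|_{L^p(\mathbb Q)}\le a$.

Under $\mathbb Q$, the increment $W_h-W_t$ is independent of the past. By (3),

$$\|\mathbf 1_{t<\sigma}\xi_t\|_{L^p(\mathbb Q)}\le C\sqrt{p\theta}+\theta/4\le1/2.$$

Since $|\xi-\bar\xi|^2\le|\xi|^p$, Jensen's inequality gives $\mathbb E_{\mathbb Q}[\mathbf 1_{\sigma>h}|Z-\bar Z|^2]\le2^{-p}$. Returning to (14),

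$$\delta\le\mathbb P(\sigma\le h)+e\,\mathbb Q(\sigma\le h)+\mathbb E_{\mathbb Q}\big[\mathbf 1_{\sigma>h}|Z-\bar Z|(e+e^{Z'})\big]\le C2^{-p/2}.$$

**• Part II: Accuracy and cost.**

Let $\mu_0$ be the initial phase-space law. Every $\mu_0P_{ih}$ is $w$-warm relative to $\Pi$. Use the identity

$$P_h^{n_*}-\hat P^{n_*}=\sum_{i<n_*}P_h^i(P_h-\hat P)\hat P^{n_*-1-i}.$$

Together with Cauchy–Schwarz and Theorem 3.6, it gives

$$\mathrm{TV}(\mu_0\hat P^{n_*},\Pi)\le n_*\sqrt{w\delta}+\epsilon/4.$$

By (6) and (7), $n_*\le C\kappa_Hd^{1/5}p^3$. The choice of $p$ then makes the total error at most $\epsilon/2$. Moreover,

$$n_*J\le C\big(n_*h\sqrt{L_1}+n_*p\big)\le C\big(\sqrt{\kappa\kappa_H}\,p^2+\kappa_Hd^{1/5}p^4\big).$$

These are the costs in (8).

**• Part III: Removing Hessian–vector products.**

Add $s\zeta$ to the output, where $\zeta\sim\mathcal N(0,I)$ and $s=\epsilon/(4\sqrt{L_1d})$. This convolution changes $\pi$ in total variation by at most

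$$\tfrac s2\,\mathbb E|\langle\zeta,\nabla U\rangle|\le\tfrac s2\sqrt{\pi(\Delta U)}\le\epsilon/8.$$

The error in (4) is at most $M\eta|u|^2/2$. Run the exact-product and finite-difference versions with the same random inputs. Outside an event of probability $\epsilon/8$, the number of operations in the first run, its Gaussian inputs and its initial gradient are bounded in terms of $(d,\rho,L_1,M,w,\epsilon)$.

On this event, all operations have Lipschitz bounds depending only on these parameters. As $\eta\to0$, the probability of a differing acceptance decision is therefore $O(\eta)$, uniformly over admissible targets and starts. When the decisions agree, the outputs differ by $O(\eta)$, which contributes $O(\eta/s)$ in total variation after smoothing. Choose $\eta$ so that these errors total at most $\epsilon/4$. The bound on the query count does not depend on $\eta$. □

## C PROOF OF THE LOWER BOUNDS

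We hide a second mode in a spherical cap that one trial finds with probability about $1/N$. We also attach a quadratic with condition number about $k^2$, so that producing a typical point costs about $k$ gradients. To multiply these costs, we must prevent an algorithm from making many trials out of linear combinations of a few typical points. A weak random field achieves this.

Hidden caps and Gaussian energy tests appear, in separate constructions, in Zhou & Suzuki (2026). Wishart matrices were used for query lower bounds by Braverman et al. (2020) and Chewi et al. (2023).

Put $\iota=\lceil C_*\log\kappa\rceil$. The absolute constant $C_*$ is chosen last, and other constants do not depend on it. Call an event *likely* if its probability is at least $0.999$ once $C_*$ is large. Fix integers $\iota^{76}\le N\le\kappa$ and $1\le k\le\kappa$, and set

$$D=\iota^{30}(N+k),\quad n=\iota^{54}kD,\quad R=\iota^{12},\quad\beta=\iota^{-7}\sqrt D,\quad t=\sqrt{2\log N}.$$

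Both $t^2/\iota$ and $(\log n)/\iota$ tend to zero as $C_*$ grows.

**• Part I: The matrix.**

Let $G$ be a standard Gaussian $n\times n$ matrix, and let $E\colon\mathbb R^D\to\mathbb R^n$ embed the first $D$ coordinates. Define

$$A=I+\frac{k^2}nGG^T,\qquad b^2=\frac{nR^2}{\mathbb E\operatorname{tr}A^{-1}},$$
$$B=bA^{-1}E,\qquad\Gamma=R^2I-b^2E^TA^{-1}E.$$

**Lemma C.1.** *(a) It is likely that $\|A\|\le10k^2$, $\operatorname{tr}A^{-1}\le Cn/k$, $\|\Gamma\|\le\iota^{-2}$ and $cR^2I\preceq B^TB\preceq CR^2I$. Also $b^2\le CR^2k$.*

*(b) If an adaptive algorithm makes $q'\le n/2$ products with $A$, and $P$ projects onto the span of its query vectors, then $\mathbb E\operatorname{tr}(PA^{-1})\le Cq'/k$.*

*Proof.* (a) For $i\le n/2$, the $i$th smallest singular value of $G$ lies in $[ci/\sqrt n,Ci/\sqrt n]$ with probability at least $1-Ce^{-ci^2}$ (Szarek, 1991). Summing over $i$ gives $\mathbb E\operatorname{tr}A^{-1}\asymp n/k$. Taking $i=\lfloor n/(2k)\rfloor$ shows that $\operatorname{tr}A^{-2}\ge cn/k$ is likely. So is $\|G\|\le3\sqrt n$.

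The Gaussian Poincaré inequality gives

$$\operatorname{Var}(\operatorname{tr}A^{-1})\le\frac{4k^2}n\mathbb E\operatorname{tr}A^{-1}\le Ck.$$

Hence it is likely that $\operatorname{tr}A^{-1}$ is within relative error $\iota^{-27}$ of its mean.

By rotation invariance, we may replace $E$ by $Z(Z^TZ)^{-1/2}$ for an independent Gaussian $n\times D$ matrix $Z$. For fixed $S$, Gaussian concentration and a net put all singular values of $SZ$ in $\|S\|_F\pm C\|S\|\sqrt D$, with probability at least $1-2e^{-D}$. Apply this to $S=I,A^{-1/2},A^{-1}$. For $j=1,2$, the eigenvalues of $E^TA^{-j}E$ are then

$$\big(1+O(\iota^{-27})\big)\,n^{-1}\operatorname{tr}A^{-j}.$$

Since $R^2=\iota^{24}$, this proves (a).

(b) We may take the query vectors orthonormal. Conditional on $j$ queries and their answers, the Schur complement of $GG^T$ on the unqueried subspace is distributed as $\tilde G\tilde G^T$. Here $\tilde G$ is a standard Gaussian square matrix of order $n-j$ (Braverman et al., 2020).

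Schur complements are superadditive, so that of $A$ dominates $I+k^2\tilde G\tilde G^T/n$. For the next query vector $v$, we obtain

$$\mathbb E[v^TA^{-1}v\mid\text{past}]\le\frac{\mathbb E\operatorname{tr}(I+k^2\tilde G\tilde G^T/n)^{-1}}{n-j}\le\frac Ck.$$

Sum over the queries. □

**• Part II: The field.**

Independently of $A$, let $\mathcal G$ be the centered Gaussian trigonometric polynomial on $\mathbb R^D$ with covariance

$$\mathcal K(x,x')=\prod_{i=1}^D\Big[\cos\frac{x_i-x'_i}{10\sqrt D}\Big]^{\iota^4}.$$

If $|x|,|x'|\le5\sqrt D$ and $|x-x'|\ge\sqrt D/(2\iota)$, then

$$0\le\mathcal K(x,x')\le e^{-\iota^2/800}\le D^{-2}.\tag{16}$$

Put $m=\lfloor N\iota^{-17}\rfloor$ and $m'=\iota^{16}m\le N/\iota$.

**Lemma C.2.** *Each of the following is likely.*

*(a) For $j=1,2,3$, $\sup_x\|\nabla^j\mathcal G(x)\|\le\iota^{2j+1}D^{(1-j)/2}$.*

*(b) For every subspace $\mathcal S$ of dimension at most $m$, the set*

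$$\big\{|x|\le4\sqrt D,\quad\mathcal G(x)\ge\beta/8,\quad\operatorname{dist}(x,\mathcal S)\le3\iota^{-11}\sqrt D\big\}$$

*contains no $m'$ points with pairwise distances at least $\sqrt D/\iota$.*

*(c) For a fixed $\Gamma$ with $\|\Gamma\|\le\iota^{-2}$, the law proportional to $\exp(-\frac12x^T(I+\Gamma)x+\beta\mathcal G(x))$ assigns mass at most $2e^{-\beta^2/4}$ to $\{\mathcal G<\beta/4\}$.*

*Proof.* (a) The spectral law of $\mathcal G$ has independent coordinates. Each is a sum of $\iota^4$ random signs divided by $10\sqrt D$. Every $j$th derivative in unit directions thus has variance at most $C(\iota^4/D)^j$.

By Bernstein's inequality for trigonometric polynomials, a grid of $(7\iota^4D)^D$ points captures the supremum of such a derivative within a factor of two. Nets of size $C^D$ capture the directions. A union bound gives $C(\iota^4/D)^{j/2}\sqrt{D\log(\iota^4D)}$, which suffices.

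(b) Consider $m'$-tuples in the ball of radius $4\sqrt D$ that span at most $m$ dimensions. Rounding an orthonormal frame and the coefficients gives a net with error at most one per point. Its log-cardinality is at most $Cm(D+m')\log D\le\iota mD$.

Project a forbidden tuple onto $\mathcal S$ and round it to this net. Its points move by at most $4\iota^{-11}\sqrt D$. They then satisfy the conditions of (16) and, by (a), have $\mathcal G\ge\beta/10$.

For each fixed tuple satisfying those conditions, $\operatorname{Var}\sum_i\mathcal G(x_i)\le2m'$. The probability that all its values reach $\beta/10$ is at most

$$e^{-m'\beta^2/400}=e^{-\iota^2mD/400}.$$

A union bound proves (b).

(c) Let $\nu_0=\mathcal N(0,(I+\Gamma)^{-1})$ and $\mathcal Z=\nu_0(e^{\beta\mathcal G})$. Then $\mathbb E\mathcal Z=e^{\beta^2/2}$. Two independent samples from $\nu_0$ meet the conditions of (16) except with probability $e^{-cD}$. Therefore

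$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}=\nu_0^{\otimes2}(e^{\beta^2\mathcal K})\le e^{\beta^2/D^2}+e^{\beta^2-cD}.$$

By Chebyshev's inequality, $\mathcal Z\ge e^{\beta^2/2}/2$ is likely. The mass in question is at most $e^{\beta^2/4}/\mathcal Z$. □

**• Part III: The hard potentials.**

On $\mathbb R^D\times\mathbb R^n$, let $\nu\propto e^{-U_0}$, where

$$U_0(x,y)=\frac{1+R^2}2|x|^2-\beta\mathcal G(x)-b\langle Ex,y\rangle+\frac12y^TAy.$$

In the coordinates $(x,\omega)$ defined by $y=Bx+A^{-1/2}\omega$,

$$U_0=\tfrac12x^T(I+\Gamma)x-\beta\mathcal G(x)+\tfrac12|\omega|^2.\tag{17}$$

On the likely events above, the Hessian of (17) is within $2\iota^{-2}$ of $I$.

Let $B^+=(B^TB)^{-1}B^T$, and define four tests:

$$T_1=\frac{|x|}{2\sqrt D},\quad T_2=\frac{|y|}{\iota^{28}\sqrt D},\quad T_3=\frac{\iota^{11}|x-B^+y|}{\sqrt D},\quad T_4=3-\frac{8\mathcal G(x)}\beta.$$

Fix a smooth convex $\psi$ with $\psi(r)=0$ for $r\le0$ and $\psi(r)=r-\frac12$ for $r\ge1$. It satisfies

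$$\tfrac14(1+e^r)\le e^{\psi(r)}\le1+e^r.\tag{18}$$

For an independent uniform unit vector $u\in\mathbb R^D$ and an absolute constant $C_1\ge1$, set

$$f_u(x)=C_1+2t\langle u,x\rangle-t^2\big(1+|x|^2/D\big),$$
$$\Phi_u=f_u-\iota\sum_{i=1}^4\psi(T_i-1),\qquad U_u=U_0-\psi(\Phi_u),\qquad\pi_u\propto e^{-U_u}.$$

Call $(A,\mathcal G,u)$ *good* if Lemmas C.1(a) and C.2 hold and $|\nu(\langle u,x\rangle)|\le1/\iota$. Integration by parts in (17) gives

$$|\nu(x)|\le C\iota^{-2}\sqrt D,\qquad\nu(|x|^2)=D\big(1+O(\iota^{-2})\big).\tag{19}$$

The condition on $u$ is therefore likely, by Chebyshev's inequality.

**Lemma C.3.** *For suitable absolute constants $C_1,C_2$, every good instance has the following properties. The law $\nu$ is $C$-warm for $\pi_u$, and $\pi_u(\Phi_u<0)\le1/10$. Assumptions 3.1, 3.2 and 3.4′ hold with*

$$L_1=\iota^{C_2}k^2,\qquad M=\iota^{C_2},\qquad\rho=\iota^{C_2}N.$$

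*Proof.* We use the Bakry–Émery criterion, its concentration consequences, and the Holley–Stroock perturbation principle (Bakry et al., 2014).

*Masses.* Let $\mathcal T$ be the event that all $T_i\le1$ and $\big||x|^2/D-1\big|\le1/\iota$. We have $\nu(\mathcal T^c)\le e^{-\iota}$, for the following reasons:

- The conditions on $|x|$ follow from (19) and concentration.
- For $T_2$, use $\|B\|\le CR$ and $\operatorname{tr}A^{-1}\le C\iota^{54}D$.
- For $T_3$, the vector $x-B^+y=-B^+A^{-1/2}\omega$ is centered Gaussian with covariance at most $CR^{-2}I$.
- For $T_4$, use Lemma C.2(c).

Write $s=\langle u,x\rangle$. On $\mathcal T$, we have $|\Phi_u-C_1-2t(s-t)|\le1$.

Marginalization preserves the upper and lower Hessian bounds of (17). Thus $s$ has density $e^{-\varphi}$ with $|\varphi''-1|\le2\iota^{-2}$. Since $\nu(\varphi'(s))=0$ and $|\nu(s)|\le1/\iota$,

$$|\varphi'(s)-s|\le C(\iota^{-1}+\iota^{-2}|s|).$$

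On $|s|\le3t$, this density is consequently within constant factors of the standard normal density. Integrating over $[2t-1,2t+1]$ and over $[t,t+1/t]$, and discarding $\mathcal T^c$, gives

$$Z_1:=\nu(e^{\Phi_u})\ge ce^{C_1},\qquad\nu(\Phi_u\ge0)\ge\frac c{Nt}.$$

Strong log-concavity gives $\nu(e^{zs})\le Ce^{z^2/2}$ for $|z|\le4t$. Use this directly on $\mathcal T$, and with Cauchy–Schwarz on $\mathcal T^c$, to obtain $Z_1\le Ce^{C_1}$.

Fix $C_1$ so that $Z_1\ge40$. By (18),

$$\frac{\mathrm d\nu}{\mathrm d\pi_u}\le1+Z_1\le C,\qquad\pi_u(\Phi_u<0)\le\frac4{Z_1}\le\frac1{10}.$$

*Log-Sobolev inequality.* Work in $(x,\omega)$, and put $\nu_1=e^{\Phi_u}\nu/Z_1$. Every term of $-\Phi_u$ is convex except the one containing $T_4$, whose Hessian is at least $-8\iota^{13}I/D$. Both $\nu$ and $\nu_1$ are therefore $\frac12$-strongly log-concave.

Their overlap is at least $c/(Nt)$. Integrating over this overlap gives

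$$(\nu f-\nu_1f)^2\le CNt\,(\operatorname{Var}_\nu f+\operatorname{Var}_{\nu_1}f).$$

Let $\bar\nu=(\nu+\nu_1)/2$. The entropy chain rule and the two-point LSI yield

$$\operatorname{Ent}_{\bar\nu}f^2\le\tfrac12\Big[\operatorname{Ent}_\nu f^2+\operatorname{Ent}_{\nu_1}f^2+\big(\sqrt{\nu f^2}-\sqrt{\nu_1f^2}\big)^2\Big].$$

The last square is at most $(\nu f-\nu_1f)^2+\operatorname{Var}_\nu f+\operatorname{Var}_{\nu_1}f$. Hence $\bar\nu$ has LSI constant at most $CNt$. By (18) and Holley–Stroock, so does $\pi_u$. The map back to $(x,y)$ is $CR$-Lipschitz, which multiplies this constant by $CR^2$.

*Smoothness.* The Hessian of $U_0$ has norm at most $C(k^2+R^2)$. Its Frobenius Lipschitz constant is at most $\sqrt D\,\beta\iota^7/D=1$.

For $j\le3$, the $j$th derivative of each $\psi(T_i-1)$ has operator norm at most $\iota^CD^{-j/2}$. The total dimension is at most $\iota^{55}D^2$. On $\{\Phi_u\ge0\}$ we also have $|x|\le CD$. Thus, on this set and for unit $e$,

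$$|\nabla\Phi_u|+\|\nabla^2\Phi_u\|_F+\|\nabla^3\Phi_u[e]\|_F\le\iota^C.$$

The chain rule bounds both required norms of $\psi(\Phi_u)$ by $\iota^C$. Outside this set, that function vanishes. □

**• Part IV: The query bound.**

**Proof of Theorem 3.8.** (i) Run the algorithm on $U_0$ from the start $\nu$, stopping after at most $q=\lfloor kN\iota^{-72}\rfloor$ queries. Count its output, if any, as one more query point. This run is independent of $u$. We show that, with probability at least $0.9$, the instance is good and all these points lie in $\{\Phi_u<0\}$.

*The warm start can be simulated.* Give $\mathcal G$ to the algorithm for free. A query to $U_0$ then needs at most two products with $A$.

To generate the initial sample, put $\Sigma=\frac14I-\Gamma$. Start at $x=0$ and alternate

$$w\sim\mathcal N(\Sigma x,\Sigma),\qquad x\sim\text{the law}\propto\exp\big(\langle w,x\rangle-\tfrac58|x|^2+\beta\mathcal G(x)\big).$$

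This is a Gibbs sampler for the $x$-marginal of (17). The second update needs no access to $A$. Its law is $1$-strongly log-concave, and hence $1$-Lipschitz in $w$ for $\mathcal W_2$.

Since $\frac15I\preceq\Sigma\preceq\frac13I$, each sweep contracts $\mathcal W_2$ by a factor of $1/3$. The Gaussian update converts $\mathcal W_2$-error into total variation error. After $O(\iota)$ sweeps, set $y=Bx+A^{-1/2}\omega$ with $\omega$ standard Gaussian.

Chebyshev approximation on $[1,10k^2]$ applies $A^{-1}$ and $A^{-1/2}$ to accuracy $e^{-\iota}$ using $O(k\iota)$ products. A polynomial of degree $O(\iota)$ in $\Sigma$ does the same for $\Sigma^{1/2}$. All dimensions and condition numbers are at most $e^{\iota/100}$. So, on the likely events, we simulate $\nu$ to total variation error $0.001$ with $O(k\iota^3)$ products.

The entire simulated run uses $q'\le3kN\iota^{-72}\le n/2$ products. By Lemma C.1(b), it is likely that

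$$\operatorname{tr}(PA^{-1})\le CN\iota^{-72}.$$

*There are few distinct trials.* Call a query point *passing* if all its tests satisfy $T_i\le2$. Lemma C.1(a) gives $\|B^+A^{1/2}\|^2\le CR^{-2}$, and therefore

$$\|B^+P\|_F^2\le CR^{-2}\operatorname{tr}(PA^{-1})\le CN\iota^{-96}.$$

At most $CN\iota^{-18}\le m$ singular values of $B^+P$ exceed $\iota^{-39}/2$. Let $\mathcal S$ be the span of the corresponding left singular vectors.

Every query point has $Py=y$. The bounds on $T_2$ and $T_3$ thus put the $x$-component of each passing point within $3\iota^{-11}\sqrt D$ of $\mathcal S$. The bounds on $T_1$ and $T_4$ supply the other conditions of Lemma C.2(b).

A maximal separated subset now covers these components by fewer than $N/\iota$ balls of radius $\sqrt D/\iota$. The centers are query components and are independent of $u$.

*The cap is missed.* For a fixed unit vector $e$, we have $\Pr(\sqrt D\langle u,e\rangle\ge z)\le e^{-z^2/2}$. Together with the arithmetic–geometric mean inequality, this gives, for every fixed $x$,

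$$\Pr\big(f_u(x)\ge-1\big)\le e^{-(t^2-C_1-1)/2}\le C/N.\tag{20}$$

It is therefore likely that $f_u<-1$ at every center.

Take $z^2=12\log\kappa$. A union bound makes it likely that $|\langle u,a\rangle|\le z|a|/\sqrt D$ whenever $a$ is the $x$-component of a query, or a difference of two such components.

At a passing point, $f_u$ then differs from its value at the corresponding center by at most $(2tz+8t^2)/\iota\le1$. Hence $\Phi_u<0$ there. At a nonpassing point, completing the square gives

$$\Phi_u\le C_1+z^2-\iota/2<0.$$

Adding the exceptional probabilities, including the simulation error, proves the claimed bound of $0.9$.

*Conclusion.* The potentials $U_u$ and $U_0$ agree on the open set $\{\Phi_u<0\}$. For some good instance, the run on $U_u$ therefore either exceeds $q$ queries or outputs in this set, with probability at least $0.9$.

If its expected cost were at most $q/10$, it would output in this set with probability at least $0.8$. Lemma C.3 would then force total variation error at least $0.7$. The expected cost must consequently exceed $q/10$.

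Now take $N=\lfloor\kappa_H\iota^{-2C_2}\rfloor$ and $k=\lfloor\sqrt{\kappa/\kappa_H}\rfloor$. After rescaling space, Lemma C.3 places the instance in the prescribed class. Its dimension is at most $\iota^{85}(Nk+k^2)$, and it can be enlarged by independent Gaussian coordinates. With $C$ large enough in $\Lambda$, this proves (i).

(ii) Delete $y$, $\mathcal G$ and the four tests. Take $D=\iota^{30}$, $U_0=|x|^2/2$ and $\Phi_u=f_u$. The proof of Lemma C.3 applies with these terms removed and with $k=1$. The potentials again agree on the open set $\{\Phi_u<0\}$, so all their derivatives agree there. By (20), a run with $cN$ queries stays in this set with probability at least $0.9$. The same conclusion gives an expected cost of at least $cN/10\ge\kappa_H/\Lambda$. □
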